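# Strict $L_\infty$ Regression under Lipschitz and Difference Constraints in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Given weighted data on the vertices of a directed graph with nonnegative arc lengths $c$, consider regression subject to $g(x)-g(y)\le c(x,y)$ on every arc. This includes isotonic, Lipschitz, and Lipschitz isotonic regression. The strict $L_\infty$ regression minimizes the largest error, then the second largest, and so on. For $n$ vertices, $m$ arcs, and integer input of magnitude at most $R$, we determine it exactly and deterministically in $O((n+m)\log^3 n\,\log(nR))$ time. For real input, the same algorithm approximates it with logarithmic dependence on the accuracy. The main tool is an online data structure for difference constraints with shrinking bounds on the variables. It maintains two feasible solutions that span at least half of the feasible range of every variable.

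**Keywords:** strict approximation; Lipschitz regression; isotonic regression; difference constraints; lexicographic optimization

**AMS Classifications:** 62G08, 68Q25, 90C35

## 1 Introduction

Isotonic regression assumes only the direction in which a response changes. Often one can also limit how fast it changes: a larger dose should not lower the response, and a slightly larger dose should not raise it by much. Each such assumption bounds the difference of two regression values. Lipschitz isotonic regression, which combines them, is used in learning single index models [1]. Agarwal, Phillips and Sadri [2] gave fast least squares algorithms for it on paths and trees, and singled out general directed acyclic graphs (DAGs) as the main open case.

With the supremum norm, the regression is rarely unique. Suppose the data are 0, 8, 4, and each regression value must exceed the previous one by between 0 and 2. Then $3,5,z$ is optimal for every $z\in[5,7]$, although $z=5$ is clearly preferable. The *strict* regression makes this choice by minimizing the sorted errors lexicographically. The notion goes back to Rice [3].

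Stout [4] developed strict regression for isotonic constraints and computed it in $O(\min\{mn,n^\omega\}+n^2\log n)$ time, where $\omega$ is the matrix multiplication exponent. Kyng, Rao and Sachdeva [5] obtained $O(mn)$ expected time. The window method of [4] extends to difference constraints, but it has up to $n$ stages, each involving the entire graph. We know of no published bound of order below $mn$ for the general problem. Almost-linear time flow algorithms [6] approximate $L_p$ objectives for fixed $p$, which does not determine the strict regression.

**Theorem 1.1** *Let a directed graph have $n\ge2$ vertices and $m$ arcs with nonnegative lengths, and let $(f,w)$ be weighted data on it.*

1. *If the lengths, values and weights are integers of magnitude at most $R$, a strict regression can be determined exactly with $O((n+m)\log^3 n\,\log(nR))$ operations on integers of $O(\log(nR))$ bits.*
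2. *For real input, let $D=\max f-\min f$ and $0<\delta\le D$. A function that satisfies all constraints, and is within $\delta$ of the strict regression at every vertex of positive weight, can be determined with $O((n+m)\log^3 n\,\log(nD/\delta))$ arithmetic operations, counting rounding as one operation.*

*Both algorithms are deterministic.*

Unlike the bounds in [4, 5], these depend on the precision of the numbers.

The difficulty lies in the nonzero lengths. Isotonic problems can be partitioned: a binary problem decides which regression values exceed a threshold, and the two sides are then independent [7, 8]. Lipschitz constraints couple different thresholds. Under $g(y)-g(x)\le2$, the data $(0,8)$ and $(0,5)$ look alike from the threshold 2, since in both the first value is below it and the second is farther above it. Yet their regressions, $(3,5)$ and $(1.5,3.5)$, put $x$ on different sides.

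We instead return to the windows of [4]. Rather than recomputing the smallest and largest functions that fit through them, we move these two functions slightly toward their average. The resulting pair needs repair only at vertices whose feasible range has shrunk by a definite fraction, and the repair loses almost no accuracy.

Section 2 gives the basic properties of strict regression. Section 3 develops the data structure, and Section 4 proves Theorem 1.1. Section 5 treats online assignment, negative lengths, sum constraints, and multidimensional data. Section 6 contains final remarks.

## 2 Basics

Let $G=(V,E)$ be a directed graph with lengths $c\ge0$. Cycles are allowed, and loops and parallel arcs are assumed to have been removed. Let $d(x,y)\in[0,\infty]$ be the distance from $x$ to $y$. A function $g$ on $V$ is *admissible* iff

$$g(x)-g(y)\le c(x,y)\qquad\text{for all }(x,y)\in E,$$

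or equivalently iff $g(x)\le g(y)+d(x,y)$ for all $x,y$. When $c=0$ these are the isotonic functions.

Constants are admissible, and admissibility is preserved by pointwise minima, pointwise maxima, and convex combinations. If the lengths are integers, it is also preserved by rounding all values down, or all values up.

The data are values $f(v)$ and weights $w(v)\ge0$. A vertex is *weighted* iff $w(v)>0$. The *signed error* of $g$ at $v$ is $e_g(v)=w(v)(g(v)-f(v))$. A *strict regression* is an admissible function whose list of errors $|e_g(v)|$, in decreasing order, is lexicographically smallest.

Clamping $g$ to $[\min f,\max f]$ preserves admissibility and increases no error. Hence a strict regression exists, by successively minimizing $n$ continuous functions over a compact set.

### 2.1 Upper and Lower Sets

An arc is *tight* for $g$ iff its constraint holds with equality. A set $A\subseteq V$ is an *upper set* for $g$ iff no tight arc leaves $A$, and a *lower set* iff no tight arc enters $A$. An admissible function can be raised slightly on an upper set, or lowered slightly on a lower set.

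For admissible $g_1,g_2$, the difference $g_1-g_2$ cannot increase along an arc tight for $g_1$, and cannot decrease along an arc tight for $g_2$. Thus, for every $\tau$,

$$\{x: g_1(x)-g_2(x)>\tau\}\ \text{ is a lower set for } g_1 \text{ and an upper set for } g_2. \tag{1}$$

If $A$ contains a weighted vertex, define

$$\operatorname{bal}(g,A)=\max e_g(v)+\min e_g(v),$$

where both extrema are over the weighted vertices of $A$. This quantity strictly increases if $g$ strictly increases throughout $A$. The following extends the level set conditions of [4, Proposition 3.1].

**Lemma 2.1** *Let $S$ be a strict regression and let $A$ contain a weighted vertex. If $A$ is an upper set for $S$ then $\operatorname{bal}(S,A)\ge0$. If it is a lower set then $\operatorname{bal}(S,A)\le0$.*

**Proof:** Suppose $A$ is an upper set and $\operatorname{bal}(S,A)<0$. Raising $S$ slightly on $A$ reduces the largest error in $A$ and changes no error outside $A$. This makes the sorted list lexicographically smaller, a contradiction. Lower sets are symmetric. $\square$

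The properties that motivate strict isotonic regression therefore carry over. For linear subspaces, the analogue of part 3 below is due to Descloux [9].

**Proposition 2.1** *On the weighted vertices:*

1. *the strict regression is unique;*
2. *it is monotonic in $f$;*
3. *it is the limit, as $p\to\infty$, of admissible minimizers $g_p$ of $\sum_v|e_g(v)|^p$.*

**Proof:** Let $S,S'$ be strict regressions of $f\le f'$, with the same weights. Suppose $A=\{S>S'\}$ contains a weighted vertex. By (1) and Lemma 2.1, $\operatorname{bal}(S,A)\le0\le\operatorname{bal}(S',A)$, each computed with its own data. But at every weighted vertex of $A$ the signed error of $S$ is the larger one, a contradiction. This proves 2, and taking $f=f'$ proves 1.

For 3, fix $\tau>0$ and suppose $A=\{g_p-S>\tau\}$ contains a weighted vertex. Write $e=e_{g_p}$. Since $g_p$ can be lowered on $A$,

$$\sum_{v\in A} w(v)\operatorname{sign}(e(v))\,|e(v)|^{p-1}\le0 .$$

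Since $A$ is an upper set for $S$, we have $\operatorname{bal}(g_p,A)\ge2\tau w_0$, where $w_0$ is the smallest positive weight. Thus the largest signed error in $A$ is positive and exceeds the magnitude of every negative one by at least $2\tau w_0$. By clamping, all errors are at most $D\max w$. The sum is therefore positive once $p$ exceeds a bound depending only on $\tau$ and the input, a contradiction. The set $\{S-g_p>\tau\}$ is handled symmetrically. $\square$

**Lemma 2.2** *Suppose the input is integral and the weights are at most $R$. At each weighted vertex, the strict regression is a fraction with denominator at most $2R$.*

**Proof:** If $e_S(u)=0$ then $S(u)=f(u)$. If $e_S(u)<0$, apply Lemma 2.1 to the set of vertices reachable from $u$ along tight arcs. This gives a weighted $v$ with $e_S(v)\ge-e_S(u)$ and $S(u)-S(v)\in\mathbb Z$. The case $e_S(u)>0$ is symmetric.

Iterating gives an infinite sequence of vertices whose errors alternate in sign and do not decrease in magnitude, and whose regression values differ by integers. Since $V$ is finite, some consecutive $x,y$ have $e_S(x)=-e_S(y)$. It follows that $(w(x)+w(y))S(x)$ is an integer, and hence so is $(w(x)+w(y))S(u)$. $\square$

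### 2.2 Windows

As in [4], a *window* is an interval $[a(v),b(v)]$ at a vertex $v$. A function *fits* iff it is admissible and $a\le g\le b$. Define

$$B(x)=\max_y\{a(y)-d(y,x)\},\qquad T(x)=\min_y\{b(y)+d(x,y)\}.$$

Both are admissible, $a\le B$, $T\le b$, and every function that fits lies between $B$ and $T$. Hence, if any function fits, so do $B$ and $T$, and $[B(x),T(x)]$ is exactly the range of values possible at $x$. We call $W(x)=T(x)-B(x)$ the *width* of $x$.

## 3 Maintaining Functions through Shrinking Windows

In this section the lengths are nonnegative integers, and every window is initially $[0,N]$ for an integer $N\ge1$. An *update* replaces one window by a subinterval with integer endpoints, in such a way that some function still fits. Updates can only raise $B$ and lower $T$.

For $A\subseteq V$ let $\operatorname{vol}(A)=\sum_{x\in A}(1+\deg x)$, where the degree counts both incoming and outgoing arcs. Let $M=\operatorname{vol}(V)=n+2m$.

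**Theorem 3.1** *There is a deterministic online algorithm which, initially and after every update, holds integer functions $\mathrm{lo}$ and $\mathrm{hi}$ that fit and satisfy*

$$T-B\le2(\mathrm{hi}-\mathrm{lo}). \tag{2}$$

*It also lists the vertices at which they changed. The total time for $q$ updates is $O(q\log n+M\log^3n\,\log 2N)$.*

*Call an update at $v$ cutting iff the new window does not contain the previous interval $[\mathrm{lo}(v),\mathrm{hi}(v)]$. At most $O(M\log n\,\log 2N)$ updates are cutting.*

In particular, $\mathrm{lo}(v)=\mathrm{hi}(v)$ exactly when the value at $v$ is forced. This is how an approximate structure will give exact answers.

The closest earlier result we know is that of Górkiewicz and Karczmarz [10], who maintain approximate distances in near-linear total time when only arcs at the source are updated. That corresponds to moving one side of the windows while the other stays fixed. Here both sides move, and the error must be small relative to their difference. We also use two standard devices: reduced lengths [11], and rebuilding in levels of geometrically decreasing size [12].

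### 3.1 Local Repair

Let $k=\lfloor\log_2M\rfloor+1$ and $\gamma=1/(4k)$. A *pair* $(\ell,h)$ consists of admissible integer functions with $\ell\le h$. It is *$\eta$-accurate* iff

$$\ell-B\le\eta(h-\ell)\qquad\text{and}\qquad T-h\le\eta(h-\ell).$$

This implies $W\le(1+2\eta)(h-\ell)$. An $\eta$-accurate pair remains $\eta$-accurate after updates, although it may no longer fit.

The *contraction* of $(\ell,h)$ is the pair

$$\ell'=\lfloor(1-\gamma)\ell+\gamma h\rfloor,\qquad h'=\lceil\gamma\ell+(1-\gamma)h\rceil .$$

It satisfies $\ell\le\ell'\le h'\le h$, and neither function moves by more than $\gamma(h-\ell)$. The *hit set* of $(\ell,h)$, for the current windows, is

$$H=\{x: B(x)>\ell'(x)\ \text{ or }\ T(x)<h'(x)\}.$$

The *repair* of $(\ell,h)$ is

$$\ell^+(x)=\max\Big\{B(x),\ \max_{y\notin H}\big(\ell'(y)-d(y,x)\big)\Big\},\qquad 
h^+(x)=\min\Big\{T(x),\ \min_{y\notin H}\big(h'(y)+d(x,y)\big)\Big\}.$$

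**Lemma 3.1** *The repair is a pair, both of its functions fit, and it equals the contraction outside $H$. If $(\ell,h)$ is $\eta$-accurate, its repair is $\eta^+$-accurate, where $\eta^+=(\eta+\gamma)/(1-2\gamma)$.*

**Proof:** Both functions are integral, and they are admissible by the triangle inequality. Outside $H$ we have $B\le\ell'\le h'\le T$. Since $\ell'$ and $h'$ are admissible, it follows that $\ell^+=\ell'$ and $h^+=h'$ there.

For any $x$ and any $y\notin H$,

$$\ell'(y)-d(y,x)\le T(y)-d(y,x)\le T(x),$$

so $\ell^+\le T$. Also $\ell^+(x)\le\ell^+(y)+d(x,y)\le h'(y)+d(x,y)$. Hence $B\le\ell^+\le h^+\le T$, and both functions fit.

For accuracy, first take $y\notin H$. Then

$$T(y)-h'(y)\le(\eta+\gamma)\big(h(y)-\ell(y)\big)\le\eta^+\big(h'(y)-\ell'(y)\big).$$

Now take any $x$. If $h^+(x)=T(x)$, there is nothing to prove. Otherwise $h^+(x)=h'(y)+d(x,y)$ for some $y\notin H$. Admissibility of $T$ and of $\ell^+$ gives

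$$T(x)-h^+(x)\le T(y)-h'(y),\qquad h^+(x)-\ell^+(x)\ge h'(y)-\ell'(y).$$

Thus $T(x)-h^+(x)\le\eta^+(h^+(x)-\ell^+(x))$. The bound on $\ell^+-B$ is symmetric. $\square$

The last step is the essential one. A vertex can inherit error only from a vertex whose interval is no longer than its own.

**Lemma 3.2** *Suppose that at some time a pair fits and satisfies $W\le2(h-\ell)$. If $x$ is in its hit set at a later time, then the width of $x$ is less than $1-\gamma/2$ times its earlier width.*

**Proof:** Suppose $B_{\rm new}(x)>\ell'(x)$. Since $B_{\rm new}(x)$ is an integer,

$$B_{\rm new}(x)>\ell(x)+\gamma\big(h(x)-\ell(x)\big)\ge B_{\rm old}(x)+\tfrac{\gamma}{2}W_{\rm old}(x).$$

Meanwhile $T(x)$ has not increased. The other case is symmetric. $\square$

Call $v$ a *seed* of a pair iff $a(v)>\ell'(v)$ or $b(v)<h'(v)$. Every seed lies in $H$.

**Lemma 3.3** *Suppose the seeds are listed without repetition, and $\ell',h'$ can be evaluated at any vertex in $O(\log n)$ time. Given $K\ge0$, in $O((K+1)\log n)$ time one can either determine that $\operatorname{vol}(H)>K$, or find $H$ and the repair on $H$.*

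**Proof:** The reduced lengths $\tilde c(x,y)=c(x,y)-\ell'(x)+\ell'(y)$ are nonnegative. Their distances $\tilde d$ satisfy

$$B(x)-\ell'(x)=\max_y\{a(y)-\ell'(y)-\tilde d(y,x)\}.$$

Only seeds can contribute positive terms. Run Dijkstra's algorithm from the seeds, scanning vertices in decreasing order of this label and only while it is positive. It scans exactly $\{B>\ell'\}$. A symmetric search on the reversed arcs finds $\{T<h'\}$.

Stop if there are more than $K$ seeds, or if scanning the next vertex would bring the volume of a search above $K$. In either case $\operatorname{vol}(H)>K$. If both searches finish, compute the volume of their union.

Suppose $\operatorname{vol}(H)\le K$. For $x\in H$, the value $h^+(x)$ is a minimum, over paths from $x$, of the length of the path plus a terminal value. A path that leaves $H$ may be stopped at its first vertex $y\notin H$, with terminal value $h'(y)$, because $h^+(y)=h'(y)$. A path ending at $z\in H$ has terminal value $b(z)$. So one run of Dijkstra's algorithm on $H$ and its incident arcs gives $h^+$ on $H$. Another gives $\ell^+$. $\square$

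### 3.2 Levels

We keep pairs $P_0,\dots,P_k$. *Building level 0* means setting $P_0=(B,T)$. For $i\ge1$, *building level $i$* means setting $P_i$ to the repair of $P_{i-1}$. Initially all levels are built in order. Let $H_i$ denote the current hit set of $P_i$. Algorithm A processes an update.

```text
change the window
i = k
while i > 0 and vol(H_{i-1}) > M / 2^i      {level i-1 overflows}
    i = i - 1
end while
build levels i, i+1, ..., k in this order
(lo, hi) = P_k
```

Algorithm A: Processing an Update

**Proof of Theorem 3.1:**

*Correctness.* The pair $P_0$ is 0-accurate, and in Lemma 3.1 we have $1+2\eta^+=(1+2\eta)/(1-2\gamma)$. Hence $P_i$ is always $\eta_i$-accurate, where

$$1+2\eta_i=(1-2\gamma)^{-i}\le(1-2\gamma k)^{-1}=2 .$$

Each pair fits when it is built, and $P_k$ is built at every update. This proves (2). It also shows that Lemma 3.2 applies to each level from the time it is built.

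*Representation.* Store $P_0$ explicitly. For $i\ge1$, store records of $P_i$ only on the hit set used to build it, since elsewhere $P_i$ is the contraction of $P_{i-1}$. All levels can then be evaluated at a vertex in $O(k)=O(\log n)$ time.

A pair that fits has an empty hit set. So once Algorithm A has built level $i$, building the later levels only requires discarding their records, and we charge this to the creation of those records. The functions lo and hi can change only where a record is created or discarded. They can therefore be kept explicitly, and their changes listed, in $O(k)$ time per record.

Each level also keeps its list of seeds, which is emptied when the level is built. An update at $v$ can add only $v$ to these lists, so maintaining them takes $O(k)$ time per update.

*Number of overflows.* Fix $0\le j<k$, and let $F_j$ be the number of times level $j$ overflows. At an overflow, Lemma 3.2 shows that every vertex of $H_j$ has width less than $1-\gamma/2$ times its width when level $j$ was last built. Level $j$ is then built again during the same update, so these periods do not overlap.

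Widths are nonincreasing integers in $[0,N]$. Hence each vertex takes part in at most $1+8k\ln N$ overflows of level $j$. Every such overflow involves volume greater than $M/2^{j+1}$, so

$$F_j\le2^{j+1}(1+8k\ln N). \tag{3}$$

*Time.* An update with no overflow takes $O(\log n)$ time. Otherwise the loop ends at some $i<k$, and level $i$ has overflowed. By Lemma 3.3, the costs of the tests form a geometric series, and together with building level $i$ they take $O((M/2^i)\log n)$ time. For $i=0$ the building consists of two ordinary shortest path computations. By (3), the total is

$$\sum_{i=0}^{k-1}F_i\cdot O\big((M/2^i)\log n\big)=O(M\log^3n\,\log2N).$$

*Cutting updates.* Since $M/2^k<1$, level $k$ is only ever built from an empty hit set. Thus $(\mathrm{lo},\mathrm{hi})$ is always the contraction of $P_{k-1}$. A cutting update at $v$ puts $v$ in $H_{k-1}$, so level $k-1$ overflows. By (3), this happens $O(M\log n\,\log2N)$ times. $\square$

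## 4 Computing the Strict Regression

We first define a slow procedure on an integer grid and show that its result is close to the strict regression. We then use Theorem 3.1 to obtain the same result quickly.

Until the proof of Theorem 1.1, assume that $0\le f\le N$ for an integer $N\ge1$. The values, weights and lengths may be real. A *grid function* is a function $V\to\{0,\dots,N\}$ that is admissible for the lengths $\lfloor c\rfloor$, and hence for $c$.

### 4.1 Requests

There is one *request* $(v,s)$ for each weighted $v$ and each $s\in\{\frac12,\frac32,\dots,N-\frac12\}$. It asks that $g(v)>s$ if $f(v)\ge s$, and that $g(v)<s$ otherwise. Its *priority* is $w(v)|f(v)-s|$.

Order the requests by decreasing priority, breaking ties by $v$ and then by $s$. Go through them in this order, and *accept* a request iff some grid function satisfies it together with all previously accepted requests. Let $g^*$ be a grid function satisfying every accepted request. It necessarily violates every rejected one.

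**Lemma 4.1** *Let $A$ contain a weighted vertex, and define tightness for $g^*$ using the lengths $\lfloor c\rfloor$. If $A$ is an upper set for $g^*$ then $\operatorname{bal}(g^*+\frac12,A)\ge0$. If it is a lower set then $\operatorname{bal}(g^*-\frac12,A)\le0$.*

**Proof:** We prove the first statement, the second being symmetric. Let $e$ be the signed error of $g^*+\frac12$, and let $u$ minimize $e$ over the weighted vertices of $A$. We may assume that $e(u)<0$. Then $(u,g^*(u)+\frac12)$ is a request of priority $-e(u)$. It is violated by $g^*$, so it was rejected.

The requests accepted before it define integer windows within $[0,N]$, through which $g^*$ fits. Compute $d$ and $T$ for these windows and the lengths $\lfloor c\rfloor$. Since $T$ is a grid function that fits, the rejection implies $T(u)\le g^*(u)$. So for some $v$,

$$g^*(u)\le g^*(v)+d(u,v)\le b(v)+d(u,v)=T(u)\le g^*(u),$$

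and equality holds throughout. A shortest path from $u$ to $v$ is therefore tight, which gives $v\in A$.

Moreover $b(v)=g^*(v)\le g^*(u)<N$. Thus $b(v)$ was imposed by an earlier accepted request, asking that $g(v)<g^*(v)+\frac12$. That request has priority $e(v)$, so $e(v)\ge-e(u)$. $\square$

**Lemma 4.2** *If $S$ is a strict regression for the lengths $c$, then $|S(v)-g^*(v)|\le n+1$ at every weighted $v$.*

**Proof:** Let $\Delta=S-g^*$, and suppose $\Delta(v)>n+1$ at a weighted $v$. There are only $n-1$ other vertices, so for some $j\in\{1,\dots,n\}$ no value of $\Delta$ lies in $(j,j+1]$. Let $A=\{\Delta>j+1\}$, which contains $v$.

Rounding changes each length by less than 1. Hence $\Delta$ decreases by less than 1 along an arc tight for $g^*$, and increases by less than 1 along an arc tight for $S$. Because of the gap, $A$ is an upper set for $g^*$ and a lower set for $S$. Lemmas 4.1 and 2.1 give

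$$0\le\operatorname{bal}(g^*+\tfrac12,A)<\operatorname{bal}(S,A)\le0,$$

a contradiction. The case $\Delta(v)<-(n+1)$ is symmetric. $\square$

### 4.2 The Algorithm

Run the structure of Theorem 3.1 with the lengths $\lfloor c\rfloor$. Call a request $(v,s)$ *open* iff $\mathrm{lo}(v)<s<\mathrm{hi}(v)$. Algorithm B examines only open requests, and it never tests feasibility.

```text
initialize every window to [0, N]
while there is an open request
    let (v, s) be the earliest open request
    if f(v) >= s then a(v) = s + 1/2 else b(v) = s - 1/2
    update lo and hi using Algorithm A
end while
return lo
```

Algorithm B: Computing $g^*$ on the Weighted Vertices

**Lemma 4.3** *Algorithm B returns a grid function equal to $g^*$ on the weighted vertices, in $O(M\log^3n\,\log2N)$ time.*

**Proof:** We show by induction that every request it imposes is an accepted one. It follows that $g^*$ always fits the windows, so every update is legal. By (2), it also follows that

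$$\mathrm{lo}(x)=\mathrm{hi}(x)\quad\Longrightarrow\quad \mathrm{lo}(x)=\mathrm{hi}(x)=g^*(x). \tag{4}$$

Let $\rho$ be the earliest open request. One of lo and hi satisfies $\rho$, and both are grid functions. So it suffices to show that both satisfy every accepted request $(x,s)$ preceding $\rho$.

If $\mathrm{lo}(x)=\mathrm{hi}(x)$, this follows from (4). Otherwise $x$ has an open request $(x,s')$. Since $(x,s)$ is not open, $\mathrm{lo}(x)$, $s'$ and $\mathrm{hi}(x)$ all lie on the same side of $s$. If this side violated $(x,s)$, then $|f(x)-s'|>|f(x)-s|$. The open request $(x,s')$ would then precede $(x,s)$, and hence $\rho$, which is impossible. This completes the induction.

When no request is open, $\mathrm{lo}=\mathrm{hi}$ at every weighted vertex, and (4) shows that the output is correct.

Every update is cutting, so there are $O(M\log n\,\log2N)$ iterations. The earliest open request at $v$ has $s=\mathrm{lo}(v)+\frac12$ or $s=\mathrm{hi}(v)-\frac12$. Keep it in a priority queue, with at most one entry per vertex, and revise the entry whenever Algorithm A reports a change at $v$. This adds $O(\log n)$ time per iteration and per record created or discarded, which is within the bound of Theorem 3.1. $\square$

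**Proof of Theorem 1.1:** If $D=0$, then $f$ is its own regression. For part 2, subtract $\min f$ from the values, multiply the values and lengths by $Q=(n+1)/\delta$, and let $N=\lceil QD\rceil$. Strict regressions transform in the same way. Run Algorithm B and undo the transformation. By Lemmas 4.2 and 4.3, the result is admissible, has the required accuracy, and is obtained in the stated time.

For part 1, take $\delta=1/(9R^2)$. Distinct fractions with denominators at most $2R$ differ by at least $1/(4R^2)>2\delta$. By Lemma 2.2, the approximation therefore determines $S(v)$ at each weighted $v$, and continued fractions recover it in $O(\log(nR))$ operations. One more shortest path computation extends these values to the admissible function

$$x\mapsto\min\Big\{\max f,\ \min_{v\text{ weighted}}\big(S(v)+d(x,v)\big)\Big\}.$$

It agrees with $S$ on the weighted vertices, so it is a strict regression. Every number used is an integer, or a ratio of integers, of magnitude $(nR)^{O(1)}$. $\square$

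## 5 Consequences

### 5.1 Online Assignment

In scheduling, a system of difference constraints is known as a simple temporal network [13]. Its variables are often fixed one at a time, and propagating each decision exactly can involve the entire graph. For an integer $z$, let $\operatorname{Commit}(v,z)$ fix $g(v)$ at the currently feasible value nearest to $z$, and return that value.

**Corollary 5.1** *With nonnegative integer lengths and initial windows $[0,N]$, any online sequence of $q$ updates and Commit operations can be performed exactly in $O(q\log n+M\log^3n\,\log2N)$ total time.*

**Proof:** To perform $\operatorname{Commit}(v,z)$, repeat the following while $\mathrm{lo}(v)<\mathrm{hi}(v)$:

- if $z\ge\mathrm{hi}(v)$, set $a(v)=\mathrm{hi}(v)$;
- if $z\le\mathrm{lo}(v)$, set $b(v)=\mathrm{lo}(v)$;
- otherwise, set $a(v)=b(v)=z$.

Each step intersects the feasible range of $v$ with an interval that contains the feasible value nearest to $z$. So the update is legal and that value remains feasible. When the loop ends, (2) shows that it is the only feasible value. All these updates are cutting, so Theorem 3.1 bounds their number and cost. $\square$

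Taking $z\in\{0,N\}$ gives the lexicographically optimal solution for any order of the variables, where each variable may be either minimized or maximized.

### 5.2 Negative Lengths and Sums

Negative lengths express required minimum increases. We use the Las Vegas algorithm of Bernstein, Nanongkai and Wulff-Nilsen [14]. For integer lengths of magnitude at most $R$, it finds a negative cycle or single-source distances in $O((n+m)\log^8n\,\log 2R)$ expected time.

**Corollary 5.2** *Consider $m$ constraints of the form $\pm g(x)\pm g(y)\le c$, where $c$ may have either sign. If all input consists of integers of magnitude at most $R$, then in $O((n+m)\log^8n\,\log2R)$ expected time one can determine a strict regression exactly, or find that the constraints are infeasible.*

**Proof:** First suppose that all constraints are differences. A negative cycle shows infeasibility. Otherwise, join every vertex to a new sink by an arc of length 0. The distances to the sink form an admissible integer function $g_0$ of magnitude at most $nR$. Apply Theorem 1.1 to the values $f-g_0$ and the nonnegative lengths $c(x,y)-g_0(x)+g_0(y)$, and add $g_0$ to the result.

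For sums, use the standard doubling [15]. For each sign $\sigma$, create a vertex $x^\sigma$ with value $\sigma f(x)$ and weight $w(x)$. Represent $\sigma g(x)-\tau g(y)\le c$ by the arcs $(x^\sigma,y^\tau)$ and $(y^{-\tau},x^{-\sigma})$, both of length $c$.

The reflection $\bar g(x^\sigma)=-g(x^{-\sigma})$ preserves admissibility and the sorted errors. Its admissible fixed points correspond to solutions of the original system, with every error occurring twice. If $S$ is a strict regression on the doubled graph, uniqueness gives $S=\bar S$ on the weighted vertices. Hence $(S+\bar S)/2$ is a fixed point with the same errors as $S$, and it solves the original problem. $\square$

### 5.3 Multidimensional Data

For points in $r$ dimensions, requiring the slope in coordinate $j$ to lie in $[-\beta_j,\alpha_j]$ gives the constraints

$$g(x)-g(y)\le\sum_{j=1}^r\big(\alpha_j(x_j-y_j)_++\beta_j(y_j-x_j)_+\big) \tag{5}$$

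for all pairs of points. Here $\alpha_j,\beta_j\in[0,\infty]$ and $\infty\cdot0=0$. Taking $\beta=0$ gives Lipschitz isotonic regression.

**Corollary 5.3** *Fix $r$. For $n$ points whose coordinates, values, weights and finite slope bounds are integers of magnitude at most $R$, the strict regression subject to (5) can be determined exactly in $O(n\log^{r+2}n\,\log(nR))$ time.*

**Proof:** We use a familiar construction with auxiliary vertices [16, 17], giving them weight 0. To *join* two points means to add arcs in both directions, with the lengths in (5), omitting infinite ones.

In one dimension, join consecutive points. In higher dimensions, split the points in half at a median of the last coordinate, and join each point to its projection on the splitting hyperplane. Recurse on the two halves, and on the projections in dimension $r-1$. The resulting graph has size $O(n\log^{r-1}n)$.

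Any two data points are linked by a sequence of joins that is monotone in every coordinate, so its length is the right side of (5). By the triangle inequality, no path is shorter. Hence admissible functions satisfy (5) on the data points. Conversely, a function satisfying (5) extends to the admissible function $x\mapsto\min\{\max g,\ \min_v(g(v)+d(x,v))\}$, where $v$ ranges over the data points. Now apply Theorem 1.1. $\square$

## 6 Final Remarks

The smallest and largest functions through a set of windows are easy to compute, but as regressions they behave poorly [4]. Approximations to them are nevertheless enough to steer the computation of the strict regression. For difference constraints with polynomially bounded integer input, resolving all $n$ levels of the lexicographic objective costs only a polylogarithmic factor more than reading the input.

Two limitations remain. The first is that the algorithm is not strongly polynomial, because Lemma 3.2 measures progress by numerical width. We do not know whether exact regression for arbitrary real lengths is possible with a near-linear number of arithmetic operations.

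The second is that errors are measured only at vertices. In the lex-minimal Lipschitz extension problem [18] they are measured on arcs, so the lengths shrink as the computation proceeds. A stored pair then ceases to be admissible, and the argument of Section 3 does not apply.

## References

1. Kakade, S.M., Kalai, A.T., Kanade, V., Shamir, O.: Efficient learning of generalized linear and single index models with isotonic regression. *Proc. NIPS* (2011).
2. Agarwal, P.K., Phillips, J.M., Sadri, B.: Lipschitz unimodal and isotonic regression on paths and trees. *Proc. LATIN* (2010). arXiv:0912.5182.
3. Rice, J.R.: Tchebycheff approximation in a compact metric space. *Bull. Amer. Math. Soc.* 68, 405–410 (1962).
4. Stout, Q.F.: Strict $L_\infty$ isotonic regression. *J. Optim. Theory Appl.* 152, 121–135 (2012).
5. Kyng, R., Rao, A., Sachdeva, S.: Fast, provable algorithms for isotonic regression in all $\ell_p$-norms. *Proc. NIPS* (2015). arXiv:1507.00710.
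6. Chen, L., Kyng, R., Liu, Y.P., Peng, R., Probst Gutenberg, M., Sachdeva, S.: Maximum flow and minimum-cost flow in almost-linear time. *Proc. FOCS* (2022).
7. Hochbaum, D.S., Queyranne, M.: Minimizing a convex cost closure set. *SIAM J. Discrete Math.* 16, 192–207 (2003).
8. Stout, Q.F.: Isotonic regression via partitioning. *Algorithmica* 66, 93–112 (2013).
9. Descloux, J.: Approximations in $L^p$ and Chebyshev approximations. *J. Soc. Indust. Appl. Math.* 11, 1017–1026 (1963).
10. Górkiewicz, A., Karczmarz, A.: On incremental approximate shortest paths in directed graphs. *Proc. ICALP* (2025).
11. Johnson, D.B.: Efficient algorithms for shortest paths in sparse networks. *J. ACM* 24, 1–13 (1977).
12. Bentley, J.L., Saxe, J.B.: Decomposable searching problems I: static-to-dynamic transformation. *J. Algorithms* 1, 301–358 (1980).
13. Dechter, R., Meiri, I., Pearl, J.: Temporal constraint networks. *Artificial Intelligence* 49, 61–95 (1991).
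14. Bernstein, A., Nanongkai, D., Wulff-Nilsen, C.: Negative-weight single-source shortest paths in near-linear time. *Proc. FOCS* (2022).
15. Miné, A.: The octagon abstract domain. *Higher-Order and Symbolic Computation* 19, 31–100 (2006).
16. Clarkson, K.L., Kapoor, S., Vaidya, P.M.: Rectilinear shortest paths through polygonal obstacles in $O(n(\log n)^2)$ time. *Proc. Symp. Computational Geometry* (1987).
17. Stout, Q.F.: Isotonic regression for multiple independent variables. *Algorithmica* 71, 450–470 (2015).
18. Kyng, R., Rao, A., Sachdeva, S., Spielman, D.A.: Algorithms for Lipschitz learning on graphs. *Proc. COLT* (2015).
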